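\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\title{Regret Bounds for Smooth Trees by Counting Leaves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{Bandit Algorithm for Smooth Trees} (BAST) of Coquelin and Munos has, with high probability, a regret bounded independently of time. The known proofs estimate how soon the algorithm abandons each sub-optimal subtree. We show that the original theorem needs no such estimate. Smoothness along one optimal branch forces a fixed fraction of all leaves to be nearly optimal, and the theorem then follows from the ordinary UCB bound on single leaves. The resulting bound is smaller than the original one and holds under a weaker assumption. We then derive, from the same inequalities, short proofs of a variant with no leaf count in its second term and of the regret bound for \emph{modified UCT}.
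\end{abstract}

\noindent\textbf{Keywords:} bandit algorithms, tree search, upper confidence bounds.

\section{Introduction}

A large tree can be searched by treating the choice of a child as a bandit problem. UCT \cite{KS06} does this with the UCB rule of \cite{ACF02}. Coquelin and Munos \cite{CM07a} gave an example on which its regret is super-exponential in the depth (see \cite{OM24} for a corrected proof), and proposed alternatives based on valid confidence bounds. All are instances of Algorithm~\ref{alg}, with different indices $B_i$. The main one is BAST, and our subject is its regret bound, Theorem~4 of \cite{CM07a}.

\begin{algorithm}[h]
\caption{Tree search with indices $B_i$}\label{alg}
\begin{algorithmic}
\STATE Give every node the index $+\infty$
\FOR{$n=1,2,\dots$}
\STATE From the root, repeatedly move to a child of largest index, down to a leaf
\STATE Draw a reward from that leaf
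\STATE Update the counts and indices along this trajectory, from the leaf upwards
\ENDFOR
\end{algorithmic}
\end{algorithm}

The tree is complete and binary, with depth $D\ge1$ and $N=2^{D+1}-1$ nodes. Each visit to a leaf $j$ gives a fresh independent reward in $[0,1]$ with mean $\mu_j$. The \emph{value} $\mu_i$ of a node is the largest mean of a leaf below it, $\mu^*$ is the value of the root, and $\Delta_i\eqdef\mu^*-\mu_i$. An \emph{optimal branch} is a path from the root to a leaf of mean $\mu^*$. Writing $\LL$ for the set of leaves and $n_i$ for the number of visits to $i$ in the first $n$ rounds, the \emph{pseudo-regret} is
\[
\bar R_n\eqdef\sum_{j\in\LL}n_j\Delta_j .
\]

The bound of \cite{CM07a} has one term for the leaves with $\Delta_j\le\eta$ and one for all the others. To obtain the second term, its proof bounds the visits to internal nodes, decomposes the tree into subtrees hanging off nearly optimal branches, cuts these at a depth depending on $\eta$, and sums over their positions. The conference version \cite{CM07b} has the shortest argument we know of, for a variant of the bound. It makes a single cut across the tree, but still needs visit bounds at internal nodes and smoothness at every node with $\Delta_i\le\eta$.

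In Section~\ref{sec:bast} we replace this whole part of the analysis by counting the leaves below one node. What remains is the usual UCB argument for a single arm \cite{ACF02,CM07a}, which the earlier proofs also need and which we give in full. To our knowledge, the reduction to this count is new.

The next two sections are complements, and the main proof does not use them. Section~\ref{sec:cuts} treats the variant of \cite{CM07b}. Section~\ref{sec:uct} shortens the analysis of modified UCT, Theorem~1 of \cite{CM07a}.

\paragraph{Additional notations:}
$\LL(i)$ is the set of leaves below $i$, and $i_1,i_2$ are the children of $i$. Over the first $m$ trajectories through $i$, we write $X_{i,m}$ for the average reward and $\bar X_{i,m}$ for the average value of the leaves reached. Thus $\bar X_{i,m}\le\mu_i$, with equality at a leaf. The set of $\eta$-optimal leaves is $I_\eta\eqdef\{j\in\LL:\Delta_j\le\eta\}$. We fix $\beta\in(0,1)$ and put
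\[
e_m\eqdef\sqrt{\frac{\log(2Nm(m+1)/\beta)}{2m}},
\qquad
\varphi(x)\eqdef\frac{40}{x}\log\frac{2N}{\beta x^2}.
\]
On $(0,1]$, the function $\varphi$ is decreasing and larger than $40$.

\section{Bandit Algorithm for Smooth Trees}\label{sec:bast}

BAST takes positive coefficients $\delta_0,\dots,\delta_{D-1}$, to which we add $\delta_D\eqdef0$. For a node $i$ of depth $d$, let $U_i\eqdef X_{i,n_i}+\delta_d+c_{n_i}$, or $U_i\eqdef+\infty$ if $n_i=0$. The index is
\begin{equation}\label{eq:B}
B_i\eqdef
\begin{cases}
U_i&\text{if $i$ is a leaf,}\\
\min\{U_i,\ \max(B_{i_1},B_{i_2})\}&\text{otherwise.}
\end{cases}
\end{equation}
The confidence radius in \cite{CM07a} is $c_m=\sqrt{2\log(Nm(m+1)/\beta)/m}$. We use only that $e_m\le c_m\le2e_m$, which also covers the choice $c_m=e_m$ of \cite{CM07b}.

\paragraph{Smoothness assumption:}
Call a node $i$ of depth $d$ \emph{smooth} if $\mu_i-\mu_j\le\delta_d$ for all $j\in\LL(i)$. We suppose that $\delta_d\le\delta\gamma^d$ for some $\delta>0$ and $\gamma\in(0,1)$, and set $c\eqdef\log2/\log(1/\gamma)$, so that $\gamma^{-c}=2$.

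\begin{theorem}\label{thm:main}
Suppose that the nodes of one optimal branch are smooth. With probability at least $1-\beta$, for all $n\ge1$ and all $\eta\in(0,1]$, BAST satisfies
\begin{equation}\label{eq:main}
\bar R_n\le
\sum_{j\in I_\eta,\,\Delta_j>0}\frac{40}{\Delta_j}\log\frac{2N}{\beta\Delta_j^2}
\;+\;|I_\eta|\,\frac{80\,\delta^c}{\eta^{1+c}}\log\frac{2N}{\beta\eta^2}.
\end{equation}
\end{theorem}

This contains Theorem~4 of \cite{CM07a}, which assumes every node smooth and has $320(2\delta)^c/\eta^{2+c}$ in place of $80\delta^c/\eta^{1+c}$.\footnote{The definition of $I_\eta$ printed in \cite{CM07a} omits the optimal leaves, but the discussion that follows it counts them. They must be counted, since otherwise the bound would be zero for small $\eta$. The range $\eta\in(0,1]$ loses nothing: the bound is vacuous at $\eta=0$, and for $\eta\ge1$ the proof shows that the first sum alone bounds $\bar R_n$.}
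The second form of that theorem follows by bounding the sum by $|I_\eta|\varphi(\Delta)$, where $\Delta$ is the smallest positive gap.

\begin{proof}
The only result we quote is the Hoeffding--Azuma inequality (see \cite[Chapter~9]{DGL96}).

\begin{prop}\label{prop:azuma}
Let $Y_1,\dots,Y_m$ be martingale differences for a filtration $(\GG_k)$, where each $Y_k$ lies in a $\GG_{k-1}$-measurable interval of length $1$. Then $\mathbb P(|Y_1+\dots+Y_m|>m\epsilon)\le2\exp(-2m\epsilon^2)$ for all $\epsilon>0$.
\end{prop}

\emph{Confidence.} Fix a node $i$. Let $Y_k$ be the reward on the $k$-th trajectory through $i$ minus the value of its leaf, or $0$ if there is no such trajectory. Proposition~\ref{prop:azuma} applies, with $\GG_{k-1}$ the history up to and including the choice of that leaf. With $\epsilon=e_m$ it gives the probability $\beta/(Nm(m+1))$, whose sum over all $i$ and $m$ is $\beta$. So the event
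\[
\EE:\qquad |X_{i,m}-\bar X_{i,m}|\le e_m\quad\text{for all $i,m$ for which $X_{i,m}$ is defined}
\]
has probability at least $1-\beta$, whichever indices are used. We work on $\EE$.

\medskip
\emph{Optimism.} At all times, each node $i$ of the smooth optimal branch has $U_i\ge\mu^*$: either it is unvisited, or $U_i\ge\bar X_{i,n_i}+\delta_d\ge\mu^*$. Applying \eqref{eq:B} up this branch shows that the root has index at least $\mu^*$. Also by \eqref{eq:B}, moving to a child of largest index never lowers the index. Every selected node therefore has $U_i\ge B_i\ge\mu^*$. Hence, if a node $i$ of depth $d$ is selected after $m\ge1$ earlier visits, then
\begin{equation}\label{eq:opt}
\mu^*-\bar X_{i,m}\le\delta_d+3e_m .
\end{equation}

\emph{The cost of one leaf.} For $x\in(0,1]$ and $m\ge1$,
\begin{equation}\label{eq:inv}
x\le3e_m\quad\Longrightarrow\quad(m+1)x\le\varphi(x).
\end{equation}
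Indeed, put $u=(m+1)x^2$ and $\ell=\log(2N/(\beta x^2))\ge\log6$. Squaring the hypothesis, and then bounding $\log u$ by its tangent at $18$, gives
\[
u\le1+9\log\frac{2N(m+1)}{\beta}=1+9\ell+9\log u\le19+9\ell+\frac u2 .
\]
So $u\le38+18\ell\le40\ell$, which is \eqref{eq:inv}. At the last visit to a sub-optimal leaf $j$ up to round $n$, \eqref{eq:opt} reads $\Delta_j\le3e_{n_j-1}$. Thus
\begin{equation}\label{eq:leaf}
n_j\Delta_j\le\varphi(\Delta_j),
\end{equation}
the case $n_j\le1$ being trivial.

\medskip
\emph{The number of leaves.} By \eqref{eq:leaf}, the leaves of $I_\eta$ contribute at most the sum in \eqref{eq:main}. If there are no other leaves, we are done. Otherwise, take the deepest node of the smooth optimal branch that has a leaf outside $I_\eta$ below it, and let $d<D$ be its depth. Its smoothness gives $\eta<\delta\gamma^d$, that is, $2^d<(\delta/\eta)^c$. The next node of the branch has $2^{D-d-1}$ leaves below it, all in $I_\eta$. Hence
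\begin{equation}\label{eq:count}
2^D\le2^{d+1}|I_\eta|\le2(\delta/\eta)^c\,|I_\eta| .
\end{equation}
There are at most $2^D$ leaves outside $I_\eta$, and each costs at most $\varphi(\eta)$ by \eqref{eq:leaf}. Together they cost at most $2(\delta/\eta)^c|I_\eta|\varphi(\eta)$, the last term of \eqref{eq:main}.
\end{proof}

\begin{remark}\label{rem:flat}
Inequality \eqref{eq:count} concerns only the means of the leaves, and the proof of \eqref{eq:leaf} still applies if $U_i=+\infty$ at all internal nodes. So \eqref{eq:main} also holds for Flat UCB, that is, UCB run on the leaves with radius $c_m$. Theorem~4 of \cite{CM07a} therefore does not separate the two algorithms: for fixed $\eta,\delta,\gamma$, its factor $|I_\eta|$ is of order $2^D$.
\end{remark}

\begin{remark}
We did not use the visit bounds for internal nodes, Theorem~3 of \cite{CM07a}, but they follow at once. If $i$ has depth $d$ and $x=\Delta_i-\delta_d>0$, then \eqref{eq:opt}, \eqref{eq:inv} and $\bar X_{i,m}\le\mu_i$ give $n_i\le\varphi(x)/x$. That theorem is this inequality combined recursively with $n_i=n_{i_1}+n_{i_2}$.
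\end{remark}

\section{Cuts at internal nodes}\label{sec:cuts}

Theorem~4 of the conference version \cite{CM07b} does reflect the cuts made by BAST. Its second term is of order $(3\delta)^c\eta^{-2-c}\log(N/(\beta\eta^2))$, with no factor $|I_\eta|$. Under the same assumption, \eqref{eq:opt} and \eqref{eq:inv} give such a bound with one power of $1/\eta$ fewer, though with larger numerical constants. The depth of the cut is taken from \cite{CM07b}. The gain comes from charging a trajectory its gap instead of $1$, as in the analysis of HOO \cite{BMSS11}.

\begin{theorem}
Let $\eta\in(0,1]$, and suppose that every node with $\Delta_i\le\eta$ is smooth. With probability at least $1-\beta$, for all $n\ge1$, BAST satisfies
\[
\bar R_n\le\sum_{j\in I_\eta,\,\Delta_j>0}\varphi(\Delta_j)
+\frac{600\,(3\delta)^c}{\eta^{1+c}}\log\frac{18N}{\beta\eta^2}.
\]
\end{theorem}

\begin{proof}
On $\EE$, inequality \eqref{eq:leaf} accounts for the leaves of $I_\eta$. Suppose there are others, so that $\delta_0>\eta$. Let $h\in\{1,\dots,D\}$ be the first depth with $\delta_h\le\eta/3$. Then $\delta\gamma^{h-1}>\eta/3$, so $2^h\le2(3\delta/\eta)^c$.

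Let $i$ be a node of depth $h$ with $\LL(i)\not\subseteq I_\eta$. Then $\Delta_i>2\eta/3$, since otherwise $i$ would be smooth and all its leaves would have gap at most $\Delta_i+\delta_h\le\eta$. If $n_i=m+1\ge2$, the average gap $g=\mu^*-\bar X_{i,m}$ satisfies $g>2\eta/3\ge2\delta_h$. So \eqref{eq:opt} gives $g/2\le3e_m$, and by \eqref{eq:inv} the trajectories through $i$ cost at most
\[
mg+1\le2\varphi(g/2)+1\le\tfrac52\,\varphi(\eta/3).
\]
The last bound also holds if $n_i\le1$. Multiplying it by $2^h$ gives the result.
\end{proof}

\section{Modified UCT}\label{sec:uct}

This algorithm assumes no smoothness. Put $s_m\eqdef\sqrt{2m\log(2Nm(m+1)/\beta)}$ and $s_0\eqdef0$. This sequence is increasing, and $s_m=2me_m$ for $m\ge1$. A visited node $i$ of depth $d$ has index
\[
B_i\eqdef X_{i,n_i}+\frac{(k_d+1)s_{n_i}+k'_d}{n_i}.
\]

\begin{theorem}
Suppose that the coefficients are nonnegative, with $k_{d-1}\ge2(k_d+1)$ and $k'_{d-1}\ge2k'_d+1$ for $1\le d\le D$. With probability at least $1-\beta$, we have $\bar R_n\le k_0s_n+k'_0$ for all $n\ge1$.
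\end{theorem}

Theorem~1 of \cite{CM07a} is the case $k_D=k'_D=0$, $k_{d-1}=(1+\sqrt2)(k_d+1)$, $k'_{d-1}=3k'_d+1$. Its proof introduces a second martingale at each node, to compare the errors of the two children. Here the event $\EE$ suffices, because we bound the loss through a child directly instead of its number of visits. Each node is viewed as combining two bandit algorithms with known regret bounds, as in \cite{AMM20,CDP20}.

\begin{proof}
We show, by induction from the leaves, that on $\EE$ every node $i$ of depth $d$ satisfies at all times
\[
\bar R_{i}\eqdef\sum_{j\in\LL(i)}n_j(\mu_i-\mu_j)\le k_ds_{n_i}+k'_d .
\]
At a leaf, $\bar R_i=0$. Let $i$ have depth $d-1$, and name its children so that $\mu_{i_1}=\mu_i$. By induction, the trajectories through $i_1$ contribute at most $k_ds_{n_i}+k'_d$ to $\bar R_i$. Since $\bar X_{i_1,n_{i_1}}=\mu_i-\bar R_{i_1}/n_{i_1}$, the induction hypothesis and $\EE$ also give $B_{i_1}\ge\mu_i$ at all times.

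If $n_{i_2}=m+1\ge2$, then $B_{i_2}\ge B_{i_1}\ge\mu_i$ when $i_2$ was last selected. On $\EE$, this implies
\[
m(\mu_i-\bar X_{i_2,m})\le(k_d+2)s_m+k'_d .
\]
Including the last one, the trajectories through $i_2$ thus contribute at most $(k_d+2)s_{n_i}+k'_d+1$, which also holds if $n_{i_2}\le1$. Adding the two contributions,
\[
\bar R_i\le2(k_d+1)s_{n_i}+2k'_d+1\le k_{d-1}s_{n_i}+k'_{d-1}. \qedhere
\]
\end{proof}

\section{Conclusion}

The original regret bound for BAST follows from two facts: the UCB bound \eqref{eq:leaf} on each leaf, and the count \eqref{eq:count} of nearly optimal leaves. Both need smoothness only along one optimal branch. Estimates on the visits to internal nodes are needed only for bounds, such as that of Section~\ref{sec:cuts}, whose second term does not grow with the number of these leaves.

\end{document}
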